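# Lower Bounds for Approximate Symmetric Properties in Linear Programming

Claude

*Autonomous unpublished manuscript*

Let $K$ be a set of $r$ elements, let $P:=\mathbb R^K_+$, let $e:=(1,\dots,1)$, and let $\Delta:=\{x\in P\mid\langle e,x\rangle=1\}$. By a *cone* we mean a closed convex cone $\alpha\subseteq P$ which meets $\Delta$. The *coordinate cones* are the cones $\alpha(S):=\{x\in P\mid \operatorname{supp}x\subseteq S\}$ with $\emptyset\ne S\subseteq K$. A $K\times K$ matrix $B$ is *admissible* if its entries lie in $[-1,1]$, and *monotone* if $\langle Bx,x\rangle\ge0$ for all $x\in\mathbb R^K$. We write $B^*$ for the transpose, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_1$ for the sum norm. The letters $c,C$ denote positive absolute constants, which may change from line to line.

For an admissible $B$ put $A:=-(2ee^*+B)$. With each cone $\alpha$ we associate the programs

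$$L(\alpha):=\sup\{\langle e,x\rangle\mid x\in\alpha,\ Ax+e\in\alpha^+\},\tag{1}$$

$$\check L(\alpha):=\sup\{\langle e,y\rangle\mid y\in\alpha,\ A^*y+e\in\alpha^+\},\tag{2}$$

where $\alpha^+:=\{\xi\mid\langle\xi,x\rangle\ge0\text{ for all }x\in\alpha\}$. For a finite family $\mathcal P$ of cones let $L(\mathcal P)$ and $\check L(\mathcal P)$ be the largest of these values. If we define

$$v(B,\alpha):=\min_{x\in\alpha\cap\Delta}\ \max_{y\in\alpha\cap\Delta}\langle Bx,y\rangle,\qquad v(B,\mathcal P):=\min_{\alpha\in\mathcal P}v(B,\alpha),$$

then normalizing the variables in (1) and (2) gives $1/L(\mathcal P)=2+v(B,\mathcal P)$ and $1/\check L(\mathcal P)=2+v(B^*,\mathcal P)$. Hence the *defect*

$$\delta(\mathcal P):=\sup\{|v(B,\mathcal P)-v(B^*,\mathcal P)|\ \mid B\text{ admissible}\}$$

agrees with $\sup_B|L(\mathcal P)-\check L(\mathcal P)|$ up to a factor of at most 9.

By a theorem of Oettli and Yamasaki [10, Theorem 3], the family of all $2^r-1$ coordinate cones has defect zero. We ask how far this family can be thinned out if $P$ is kept and a small defect is allowed. Let $\mathcal P_k$ consist of $P$ and the coordinate cones of dimension at most $k$, and put

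$$h(B,x):=\max_{s\in\operatorname{supp}x}(Bx)_s,$$

$$v_k(B):=\min_{1\le|S|\le k}v(B,\alpha(S))=\min\{h(B,x)\mid x\in\Delta,\ |\operatorname{supp}x|\le k\}.$$

With $v(B):=v_r(B)$, the theorem just quoted reads $v(B)=v(B^*)$.

The error $v_k(B)-v(B)$ is at most $2/k$ for symmetric admissible matrices, and it vanishes for skew-symmetric ones. Our main result (Theorem 3) is that the order $1/k$ does not survive the addition of two such matrices. For large $k$ there is a monotone admissible matrix whose error exceeds $k^{-6/7}(\log k)^{-6}$. The same lower bound holds for $\delta(\mathcal P_k)$ when $r>3k$. Theorem 4 draws the consequences for the number of cones.

We first collect the upper bounds which known methods give. Let $\kappa(B):=\min_{x\in\Delta}\langle Bx,x\rangle$. Clearly $\kappa(B^*)=\kappa(B)\le v(B,\alpha)$ for every cone $\alpha$.

**Lemma 1.** *Let $B$ be admissible and $k\ge1$.*

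a) *There is $x\in\Delta$ such that $kx$ is integral and $\langle Bx,x\rangle\le\kappa(B)+2/k$.*

b) *If $B=B^*$, then $v_k(B)\le v(B)+2/k$. If $B=-B^*$, then $v_k(B)=v(B)$.*

c) *In all cases $v_k(B)\le v(B)+Ck^{-1/2}$.*

Proof: a) Let $x$ be the mean of $k$ coordinate unit vectors, drawn independently according to a minimizer for $\kappa(B)$. The expectation of $\langle Bx,x\rangle$ is at most $(1-1/k)\kappa(B)+1/k$.

b) Let $B=B^*$, take $x$ from a), and let $y$ minimize the quadratic form on $\Delta\cap\alpha(\operatorname{supp}x)$. Then $By$ is constant on $\operatorname{supp}y$, so that $h(B,y)=\langle By,y\rangle\le\kappa(B)+2/k$. If $B=-B^*$, then $\kappa(B)=v_1(B)=0$.

c) Spencer's theorem [13] says that a square matrix of order $j$ with entries in $[-1,1]$ maps some sign vector into $[-C\sqrt j,C\sqrt j]^j$. Let $x\in\Delta$ have $j$ positive coordinates. At least $j/2$ of them are at most $2/j$. Take the corresponding columns of $B$, restrict them to the rows in $\operatorname{supp}x$, append a row of ones, multiply column $s$ by $jx_s/2$, and pad with zero columns. The theorem yields a vector $y$, equal to $\pm x_s$ at the chosen coordinates and zero elsewhere, such that

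$$|\langle e,y\rangle|\le Cj^{-1/2},\qquad |(By)_s|\le Cj^{-1/2}\quad(s\in\operatorname{supp}x).$$

We may assume that at least half of the signs are negative. For large $j$ the point $x':=(x+y)/\langle e,x+y\rangle\in\Delta$ has at most $3j/4$ positive coordinates, and $h(B,x')\le h(B,x)+Cj^{-1/2}$. Start from an optimal $x$ and repeat this step while $j>k$. The errors are dominated by a geometric series with sum $Ck^{-1/2}$. For bounded $k$ the claim is trivial. q.e.d.

We now construct the example. Let $m$ be a large integer, and put

$$\ell:=\log m,\qquad n:=m^6,\qquad d:=m^5,\qquad \sigma:=\sqrt n/\ell,\qquad \varepsilon:=n^{-1}\ell^{-6},$$

$$n_0:=4n,\qquad n_i:=2n-id\quad(1\le i\le m),\qquad N:=n_1+\dots+n_m=(3m^7-m^6)/2.$$

For $0\le i<m$ let $d_i:=n_i-n_{i+1}$ and $t_i:=\lfloor d_i/\ell^2\rfloor$. Thus $t_i=t:=\lfloor d/\ell^2\rfloor$ for $i\ge1$, while $t_0\ge n/\ell^2\ge t$.

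Let $I$ be the union of disjoint sets $I_0,\dots,I_m$ with $|I_i|=n_i$, and let $I_{-1}$ be a further copy of $I_0$. The part of a vector $z$ on $I_i$ is written $z^i$. Let $E_0\supset E_1\supset\dots\supset E_m$ be Euclidean spaces with $\dim E_i=n_i$, and let $\Pi_i$ be the orthogonal projection of $E_0$ onto $E_i$. Let $U_i:\mathbb R^{I_i}\to E_0$ be a linear isometry with range $E_i$, so that $U_iU_i^*=\Pi_i$. Set $U_{-1}:=U_0$. For $0\le i<m$ and vectors $a,b$ on $I_{-1}\cup I$ define

$$H_i:=\bigcup_jI_j,\qquad F_ib:=\sum_jU_jb^j\qquad(-1\le j\le i,\ \ j\equiv i \bmod 2),$$

$$\Gamma(a,b):=\sum_{i=0}^{m-1}\langle U_{i+1}a^{i+1},F_ib\rangle .$$

A vector is *$\tau$-sparse* if it has at most $\tau$ nonzero coordinates. Three conditions on the isometries will be used:

(U.1) For $0\le i<m$ the entries of $\sigma U_i^*U_{i+1}$ lie in $[-1,1]$.

(U.2) For $0\le i<m$ and every $400t_i$-sparse $b$ supported in $H_i$,

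$$\tfrac16\sqrt{d_i/n}\,\|b\|\le\|(\Pi_i-\Pi_{i+1})F_ib\|\le\tfrac32\sqrt{d_i/n}\,\|b\|.$$

(U.3) $|\Gamma(a,b)|\le m^{-1/2}\|a\|\,\|b\|$ for all $400t$-sparse $a,b$.

Theorem 2 will show that they can be met.

For $z\in\mathbb R^I$ put $\varphi_0:=\sigma^{-1/2}U_0z^0$, $\varphi_i:=U_iz^i$ for $1\le i\le m$, and $\varphi_{m+1}:=0$. Define the matrix $M$ by

$$(Mz)^0:=z^0+\sigma^{1/2}U_0^*\varphi_1,\qquad (Mz)^i:=\sigma U_i^*(\varphi_{i+1}-\varphi_{i-1})\quad(1\le i\le m).\tag{3}$$

Apart from the identity block on $I_0$ this matrix is skew-symmetric, so $\langle Mz,z\rangle=\|z^0\|^2$.

Let $\mu$ be the probability vector with $\mu_s=1/(8n)$ on $I_0$ and $\mu_s=1/(2N)$ on $I\setminus I_0$. Take $K:=I\cup\{\omega\}$ with a new index $\omega$. Let $Rx:=x|_I-x_\omega\mu$, and let $p$ equal $1$ on $I$ and $-1$ at $\omega$. Our example is

$$B:=\tfrac12R^*MR+4\varepsilon\,pp^*.\tag{4}$$

The idea is as follows. If $h(B,x)$ is small, the quadratic form nearly determines $x$ on $I_0$. The constraints on each layer then nearly determine $x$ on the next, so most of that layer belongs to the support and contributes constraints in turn. A few constraints may be missing. The drop in dimension from layer to layer compensates for them, by means of the next lemma.

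**Lemma 2.** *Assume* (U.2). *Let $0\le i<m$, let $\tau$ be an integer with $1\le\tau\le t_i$, and let $b$ be supported in $H_i$ with $(\Pi_i-\Pi_{i+1})F_ib=0$. Let $|T|\le\tau$ and $\eta:=\sum_{s\notin T}|b_s|$. Then $\|b\|_1\le2\eta$, and $b$ is a sum of $400\tau$-sparse vectors whose Euclidean norms add up to at most $\eta/\sqrt\tau$.*

Proof: Order the coordinates by decreasing modulus and cut $b$ into consecutive pieces $b_{(1)},b_{(2)},\dots$ of $400\tau$ coordinates, the last possibly shorter. Then $\|b_{(\nu+1)}\|\le\|b_{(\nu)}\|_1/(20\sqrt\tau)$. By (U.2) we have $\|b_{(1)}\|\le9\sum_{\nu\ge2}\|b_{(\nu)}\|$. Therefore

$$\sum_\nu\|b_{(\nu)}\|\le\|b\|_1/(2\sqrt\tau).$$

In particular $\sum_{s\in T}|b_s|\le\sqrt\tau\,\|b\|\le\|b\|_1/2$. Both claims follow. q.e.d.

**Theorem 1.** *Let $m$ be sufficiently large and assume* (U.1), (U.2), (U.3). *Then the matrix* (4) *is admissible and monotone, and $B\bar x=B^*\bar x=0$ for some $\bar x\in\Delta$. Every $x\in\Delta$ with $h(B,x)\le\varepsilon$ has more than $m^7$ positive coordinates.*

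Proof: By (U.1) the entries of $M$ lie in $[-1,1]$. The columns of $R$ have sum norm 1, and $4\varepsilon\le1/2$, so $B$ is admissible. It is monotone because

$$\langle Bx,x\rangle=\tfrac12\|(Rx)^0\|^2+4\varepsilon\langle p,x\rangle^2.\tag{5}$$

The point $\bar x:=(\mu/2,1/2)$ satisfies $R\bar x=0$ and $\langle p,\bar x\rangle=0$, hence $B\bar x=B^*\bar x=0$. Now let $x\in\Delta$ and $h(B,x)\le\varepsilon$.

a) We have $0\le\langle Bx,x\rangle\le\varepsilon$, and

$$\sum_sx_s|(Bx)_s|=2\sum_sx_s\max\{(Bx)_s,0\}-\langle Bx,x\rangle\le2\varepsilon .$$

Since $\langle p,x\rangle=1-2x_\omega$, formula (5) gives $|1-2x_\omega|\le1/2$, so $x_\omega\ge1/4$. Put

$$z:=Rx/x_\omega,\qquad T:=\{s\in I\mid|z_s|>\mu_s/2\}.$$

For $s\in I$ we have $(Bx)_s=\frac12x_\omega(Mz)_s+4\varepsilon(1-2x_\omega)$, whence $\sum_{s\in I}x_s|(Mz)_s|\le32\varepsilon$. For $s\in I\setminus T$ we have $x_s=x_\omega(\mu_s+z_s)\ge\mu_s/8$. Together with (5) this yields

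$$\|z^0\|^2\le32\varepsilon,\qquad\sum_{s\in I\setminus T}\mu_s|(Mz)_s|\le256\varepsilon.\tag{6}$$

As $I\setminus T\subseteq\operatorname{supp}x$ and $N-t\ge m^7$, it remains to prove that $|T\setminus I_0|<t$.

b) Define a vector $q$ on $I_{-1}\cup I$ by

$$q^{-1}:=\sigma^{-1/2}z^0,\qquad q^0:=U_0^*\varphi_1,\qquad q^i:=\sigma^{-1}(Mz)^i\quad(1\le i\le m).$$

Then $U_{-1}q^{-1}=\varphi_0$ and $U_0q^0=\varphi_1$. For $i\ge1$, formula (3) gives $\varphi_{i+1}=\Pi_i\varphi_{i-1}+U_iq^i$. By induction $\varphi_{i+1}=\Pi_iF_iq$ for $0\le i<m$. Since $\varphi_{i+1}\in E_{i+1}$, we obtain

$$(\Pi_i-\Pi_{i+1})F_iq=0,\qquad z^{i+1}=U_{i+1}^*F_iq\qquad(0\le i<m).\tag{7}$$

c) Let $\eta$ be the sum of $|q_s|$ over all $s\in I_{-1}\cup I$ outside $T\setminus I_0$. We claim that

$$\eta\le Cm^{-3/2}\ell^{-5/2}.\tag{8}$$

The first inequality in (6) gives $\|z^0\|_1\le C\ell^{-3}$ and

$$|T\cap I_0|\le(16n)^2\cdot32\varepsilon\le Cn\ell^{-6}\le t_0.$$

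Since $q^0=\sigma^{-1/2}((Mz)^0-z^0)$, the second inequality in (6) now gives

$$\sum_{s\in I_0\setminus T}|q_s|\le C\sigma^{-1/2}(n\varepsilon+\ell^{-3})\le C\sigma^{-1/2}\ell^{-3}.$$

By (7), Lemma 2 applies to $q^0$ with $i=0$, $\tau=t_0$ and the set $T\cap I_0$. Hence

$$\|q^{-1}\|_1+\|q^0\|_1\le C\sigma^{-1/2}\ell^{-3}=Cm^{-3/2}\ell^{-5/2}.$$

By (6) the remaining terms of $\eta$ add up to at most $512N\varepsilon/\sigma\le Cm^{-2}$. This proves (8).

d) Let $T_i:=T\cap(I_1\cup\dots\cup I_i)$, with $T_0:=\emptyset$. Suppose that $|T_m|\ge t$, and choose $i<m$ with $|T_i|<t\le|T_{i+1}|$. Let $q'$ agree with $q$ on $H_i\cup H_{i-1}$ and vanish elsewhere, where $H_{-1}:=\emptyset$. Then $F_jq'=F_jq$ for $0\le j\le i$.

By (7) we may apply Lemma 2, with $\tau=t$ and the set $T_i$, to the part of $q$ on $H_i$ and, if $i\ge1$, to its part on $H_{i-1}$. These two sets are disjoint. So $q'$ is a sum of $400t$-sparse vectors whose norms add up to at most $\eta/\sqrt t$.

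Let $a$ agree with $z$ at $t$ points of $T_{i+1}$ and vanish elsewhere. Then $\|a\|\ge\sqrt t/(4N)$. From (7) and (U.3) we get

$$\|a\|^2=\sum_{j=0}^i\langle a^{j+1},z^{j+1}\rangle=\Gamma(a,q')\le m^{-1/2}\|a\|\,\eta/\sqrt t .$$

Thus $\eta\ge t\sqrt m/(4N)\ge cm^{-3/2}\ell^{-2}$. For large $m$ this contradicts (8). Hence $|T_m|<t$. q.e.d.

It remains to find suitable isometries.

**Theorem 2.** *For every sufficiently large $m$ there exist $U_0,\dots,U_m$ satisfying* (U.1), (U.2), (U.3).

Proof: Let $U_i$ be a fixed isometry composed with a Haar distributed element of $SO(n_i)$, independently for $0\le i\le m$. We use concentration of measure on products of these groups [8, Theorem 5.17]. Since all $n_i\ge n$, it states that a function $\Phi$ of the rotations which is $\Lambda$-Lipschitz for the Euclidean sum of the Hilbert–Schmidt metrics satisfies

$$\operatorname{Prob}\{|\Phi-\mathbb E\Phi|\ge u\}\le2\exp(-cnu^2/\Lambda^2)\qquad(u>0).\tag{9}$$

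In particular its variance is at most $C\Lambda^2/n$. We show that each condition holds with probability tending to 1.

a) An entry of $U_i^*U_{i+1}$ has mean zero and is 2-Lipschitz. Its modulus exceeds $1/\sigma$ with probability at most $2\exp(-c\ell^2)$. There are at most $Cm^{13}$ such entries. This settles (U.1).

b) For a given $\tau$, choose a $\frac1{10}$-net of at most $21^{400\tau}$ points in the unit sphere of each coordinate subspace of $\mathbb R^{I_{-1}\cup I}$ of dimension at most $400\tau$. Together these nets have at most $\exp(C\tau\ell)$ points. For $\tau=t_i$ this is at most $\exp(Cd_i/\ell)$.

Fix $i$ and a unit vector $b$ supported in $H_i$. Put $\rho:=\sqrt{d_i/n}$ and $\Phi:=\|(\Pi_i-\Pi_{i+1})F_ib\|$. No rotation occurs twice in $F_i$. Hence $\Phi$ is 1-Lipschitz, and the summands $U_jb^j$ are independent and uniformly distributed on centered spheres in $E_j\supseteq E_i$. It follows that

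$$\mathbb E\Phi^2=\sum_j(d_i/n_j)\|b^j\|^2\in[\rho^2/4,\rho^2].$$

The variance is at most $C\rho^2/d$. By (9), $\rho/3\le\Phi\le4\rho/3$ except with probability $2\exp(-cd_i)$. With probability tending to 1 these bounds therefore hold for all $i$ and all the corresponding net points supported in $H_i$. On the whole unit sphere of each subspace we then have the upper bound $\frac{10}9\cdot\frac43\rho\le\frac32\rho$ and the lower bound $\frac13\rho-\frac1{10}\cdot\frac32\rho\ge\frac16\rho$. This is (U.2).

c) Fix unit vectors $a,b$, and split $\Gamma(a,b)$ into the sums over even and over odd $i$. Consider one of these sums. Its vectors $F_ib$ depend only on rotations different from those in its factors $U_{i+1}$. Each $\|F_ib\|$ is 1-Lipschitz with second moment at most 1. So all these norms are at most 2, except with probability $2m\exp(-cn)$.

Condition on values of the first set of rotations for which this is so. The sum is then a 2-Lipschitz function of the remaining rotations, with mean zero. By (9) its modulus exceeds $\frac14m^{-1/2}$ with probability at most $2\exp(-cd)$. Altogether $|\Gamma(a,b)|\le\frac12m^{-1/2}$ except with probability $C\exp(-cd)$.

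For $\tau=t$ there are at most $\exp(Cd/\ell)$ pairs of net points, so the bound holds for all of them with probability tending to 1. Passing from the nets to the spheres costs a factor of at most $(1-\frac2{10})^{-1}$. This gives (U.3). q.e.d.

We return to families of cones. Put $\varepsilon_k:=k^{-6/7}(\log k)^{-6}$.

**Theorem 3.** *Let $k$ be sufficiently large.*

a) *There is a monotone admissible matrix $B$ of order at most $3k$ with $v(B)=0$ and $v_k(B)>\varepsilon_k$.*

b) *Let $r>3k$, and let $\mathcal P$ be a family of coordinate cones with $P\in\mathcal P$ and $\delta(\mathcal P)\le\varepsilon_k$. Then every subset of $K$ with $3k$ elements contains a set $S$ with $|S|>k$ and $\alpha(S)\in\mathcal P$.*

c) *For $r>3k$,*

$$k^{-6/7}(\log k)^{-6}<\delta(\mathcal P_k)\le Ck^{-1/2}.$$

Proof: a) Apply Theorems 1 and 2 with $m:=\lceil k^{1/7}\rceil$. The order of $B$ is $N+4n+1\le3k$, and $v_k(B)>\varepsilon=(m\log m)^{-6}\ge\varepsilon_k$. Monotonicity and $B\bar x=0$ give $v(B)=0$.

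b) Place this matrix on a subset $K_1$ of the given set. Extend it to a $K\times K$ matrix $\tilde B$ by filling the rows outside $K_1$ with ones and all other new entries with zeros. Then $\tilde B^*\bar x=0$, so $v(\tilde B^*,P)\le0$. Hence some $\alpha(S)\in\mathcal P$ satisfies $v(\tilde B,\alpha(S))\le\varepsilon_k$. This value would be 1 if $S$ were not contained in $K_1$. So $S\subseteq K_1$, and a) forces $|S|>k$.

c) The lower bound follows from b). Since $v(B)=v(B^*)$ by [10], Lemma 1 c) places both $v(B,\mathcal P_k)$ and $v(B^*,\mathcal P_k)$ in the interval $[v(B),\,v(B)+Ck^{-1/2}]$ for every admissible $B$. q.e.d.

Next we compare coordinate cones with arbitrary ones. Let $Z(r,\gamma)$ be the least size of a family of cones which contains $P$ and has defect at most $\gamma$. Let $Z_0(r,\gamma)$ be the corresponding number when only coordinate cones are permitted.

**Theorem 4.** *If $\gamma>0$ is sufficiently small and $r\ge\gamma^{-3}$, then*

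$$c\gamma^{-1}\le\log_rZ(r,\gamma)\le C\gamma^{-1},$$

$$c\gamma^{-7/6}(\log(1/\gamma))^{-7}\le\log_rZ_0(r,\gamma)\le C\gamma^{-2}.$$

Proof: a) Since $|\mathcal P_k|\le r^k+1$, Theorem 3 c) gives the upper bound for $Z_0$. For $Z$ take $k:=\lceil2/\gamma\rceil$, and let $\mathcal P$ consist of $P$ and the at most $r^k$ rays through points $x\in\Delta$ with $kx$ integral. By Lemma 1 a), both $v(B,\mathcal P)$ and $v(B^*,\mathcal P)$ lie in $[\kappa(B),\kappa(B)+\gamma]$.

b) For the lower bound on $Z_0$ take $k:=\lfloor\frac14\gamma^{-7/6}(\log(1/\gamma))^{-7}\rfloor$. Then $\gamma\le\varepsilon_k$ and $3k\le\sqrt r$. A random subset with $3k$ elements contains a fixed set of more than $k$ elements with probability at most $(3k/r)^k\le r^{-k/2}$. Hence $Z_0(r,\gamma)\ge r^{k/2}$ by Theorem 3 b).

c) Let $\mathcal P$ be any finite family with $P\in\mathcal P$ and $\delta(\mathcal P)\le\gamma$, and put $k:=\lfloor1/(200\gamma)\rfloor$. Given $S\subseteq K$ with $|S|=k$, let $u$ be the uniform distribution on $S$, and let $\xi(x):=\sum_{s\notin S}x_s$. Define $B$ by

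$$2\langle Bx,y\rangle=\langle x-u,y-u\rangle+\xi(y)-\xi(x)\qquad(x,y\in\Delta).$$

Evaluation at the vertices of $\Delta$ shows that $B$ is admissible. Since $\langle Bx,u\rangle\le0$ on $\Delta$, we have $v(B^*,P)\le0$. So there are $\alpha_S\in\mathcal P$ and $x^S\in\alpha_S\cap\Delta$ with $\langle Bx^S,y\rangle\le\gamma$ for all $y\in\alpha_S\cap\Delta$.

The choice $y=x^S$ gives $\|x^S-u\|^2\le2\gamma$, hence $\xi(x^S)\le\sum_{s\in S}|x^S_s-1/k|\le1/10$. For every $y\in\alpha_S\cap\Delta$ we have $\|y-u\|\le\sqrt2$, and therefore

$$\xi(y)\le\tfrac1{10}+2\gamma+2\sqrt\gamma\le\tfrac15 .$$

If $\alpha_{S'}=\alpha_S$, then $y=x^{S'}$ gives $|S'\setminus S|/k-1/10\le1/5$, so $|S\cap S'|\ge k/2$. The proportion of $k$-element sets $S'$ with this property is at most $2^k(k/r)^{k/2}\le r^{-k/4}$. Thus $|\mathcal P|\ge r^{k/4}$. q.e.d.

We close with the relation to earlier work. The equality $v(B)=v(B^*)$ goes back to Ohtsuka [11], for whom (1) and (2) describe the capacities of a kernel and its adjoint. In that language, Theorem 3 a) says that approximating the capacity of a kernel with values in $[1,3]$ to within $\gamma$ can require $\gamma^{-7/6+o(1)}$ atoms. For symmetric kernels $C/\gamma$ atoms suffice. Oettli and Yamasaki [10] illustrate their condition (D) by two examples, rays and coordinate cones. Theorem 4 and its proof show that rays are essentially optimal for approximate symmetry, in the stated range, and that coordinate cones are not.

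Lemma 1 a) is the grid estimate of Bomze and de Klerk [4], with the probabilistic proof of Nesterov [9]. Lemma 1 c) is the usual passage from discrepancy to sparse convex combinations; see Reis and Rothvoss [12]. Lower bounds for supports in games are due to Althöfer [1], Klein and Young [7], and Anbalagan et al. [2]. In those results a strategy is tested against all replies, whereas $h(B,x)$ involves only the rows in the support of $x$. They therefore give no lower bound for $v_k(B)-v(B)$. We know of no earlier lower bound for this quantity beyond the order $1/k$ given by the identity matrix.

The tools in our construction are also known. Lemma 2 is the block argument of Candès, Romberg and Tao [5], applied to subspaces of the kind introduced by Kashin [6]. The net argument in Theorem 2 follows [3]. The coordinate $\omega$ is a homogenizing variable of the kind used in self-dual embeddings [14].

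We have not determined the exact order of $\delta(\mathcal P_k)$. Theorem 3 leaves its exponent between $1/2$ and $6/7$.

## References

[1] I. Althöfer: On sparse approximations to randomized strategies and convex combinations, *Linear Algebra Appl.* **199** (1994), 339-355.

[2] Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta, H. Wu: Large supports are required for well-supported Nash equilibria, arXiv:1504.03602.

[3] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin: A simple proof of the restricted isometry property for random matrices, *Constr. Approx.* **28** (2008), 253-263.

[4] I. M. Bomze, E. de Klerk: Solving standard quadratic optimization problems via linear, semidefinite and copositive programming, *J. Global Optim.* **24** (2002), 163-185.

[5] E. J. Candès, J. K. Romberg, T. Tao: Stable signal recovery from incomplete and inaccurate measurements, *Comm. Pure Appl. Math.* **59** (2006), 1207-1223.

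[6] B. S. Kashin: Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* **41** (1977), 334-351.

[7] P. Klein, N. E. Young: On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms, arXiv:cs/0205046.

[8] E. S. Meckes: *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[9] Yu. Nesterov: Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper 2003/71.

[10] W. Oettli, M. Yamasaki: Symmetric properties in linear programming problems, Universität Mannheim, Nr. 117 (1990).

[11] M. Ohtsuka: Generalized capacity and duality theorem in linear programming, *J. Sci. Hiroshima Univ. Ser. A-I Math.* **30** (1966), 45-56.

[12] V. Reis, T. Rothvoss: Approximate Carathéodory bounds via discrepancy theory, arXiv:2207.03614.

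[13] J. Spencer: Six standard deviations suffice, *Trans. Amer. Math. Soc.* **289** (1985), 679-706.

[14] Y. Ye, M. J. Todd, S. Mizuno: An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm, *Math. Oper. Res.* **19** (1994), 53-67.
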